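# FAST FREE EXPLORATION FORCES ELLIPSOIDAL ARM SETS IN MULTI-OBJECTIVE LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Round-robin greedy play explores a multi-objective linear bandit for free when the objectives are diverse and the arms are regular. Regularity asks for an arm pointing almost exactly along each objective. We study whether this requirement can be removed. Let $\lambda_0$ be the diversity index of the objectives and let $d\ge3$ be the dimension. Suppose that, for every family of objectives above a small diversity level, the optimal arms gather information at rate at least $c\lambda_0^k$. We prove that if $k=1$ or $k<(d-1)/2$, the convex hull of the arms must be close to a centered ellipsoid. Regularity is therefore necessary, up to a change of coordinates. In contrast, every finite arm set has an arbitrarily small perturbation that attains the rate $c\lambda_0^{11d^2}$. Both results cover finite arm sets, where the classical Blaschke–Kakutani characterization of ellipsoids does not apply. The necessity proof uses radial projections of fractal sets.

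## 1 INTRODUCTION

A learner with several objectives observes all of their rewards whenever it pulls an arm. A pull that exploits one objective can therefore inform the others. The paper *Mostly Exploration-Free Algorithms for Multi-Objective Linear Bandits* (Anonymous, n.d.), which we call the source paper, turns this observation into a guarantee. Its algorithm, `MORR-Greedy`, acts greedily for each objective in turn. After a short initial phase, the smallest eigenvalue of the Gram matrix grows at rate at least $\lambda_0/3$, where $\lambda_0$ measures how well the objective parameters span $\mathbb R^d$. The regret and fairness theorems of that paper both follow from this growth.

The guarantee has a second hypothesis, called $\gamma$-regularity. Near each objective, the arms must nearly reach the unit sphere. Since the objectives are unknown, certifying this in advance amounts to asking that the convex hull of the arms be almost a ball. Cubes, simplices and cross-polytopes all fail the test. This leads to our question:

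*On which arm sets does objective diversity, by itself, produce free exploration?*

The answer depends on how much exploration is demanded. At a slow polynomial rate, the arms can have essentially any shape. At the rate of the source paper, and at every polynomial rate of degree below $(d-1)/2$, their hull must be nearly an ellipsoid.

### 1.1 Contributions

- **Regularity is necessary.** Suppose an arm set guarantees the rate $c\lambda_0^k$ down to a small enough diversity level, with $k=1$ or $k<(d-1)/2$. Then a linear image of it is $\gamma$-regular in all directions, with $\gamma$ as close to $1$ as desired (Theorem 1). We assume no convexity, symmetry or smoothness, and the statement is uniform in the number of arms.
- **Intermediate rates do not occur.** A guarantee of degree below $(d-1)/2$ improves automatically to degree $1$ (Corollary 1).
- **The obstruction is local.** If the rate holds for all objectives in some open connected set, the optimal value there is, up to sign, the square root of a quadratic form (Theorem 2).
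- **The degree must be restricted.** Replacing each arm of an arbitrary finite set by a small cluster gives the rate $c\lambda_0^{11d^2}$ (Theorem 3).

### 1.2 Related Work

Table 1: Results relating the diversity of objectives to the diversity of optimal arms.

| Work | Arm sets | Rate | Conclusion |
|---|---|---|---|
| Source paper | finite | $\lambda_0/3$ | regularity is sufficient |
| Blaschke (1916), Kakutani (1939) | convex bodies | positive | only ellipsoids |
| Theorem 1 | compact, including finite | $c\lambda_0^k$, $k=1$ or $k<\frac{d-1}{2}$ | regularity is necessary |
| Theorem 3 | compact, including finite | $c\lambda_0^{11d^2}$ | every shape can be approximated |

For a single objective, greedy play is known to succeed under diverse contexts (Kannan et al., 2018; Bastani et al., 2021). Hao et al. (2020) showed the importance of optimal arms that span the feature space. Slivkins et al. (2025) characterize the asymptotic success of greedy play in structured bandits. For several objectives, Ann & Oh (2026) extend the results of the source paper to random scalarizations. They keep the regularity hypothesis, under the name goodness. We know of no earlier converse to this hypothesis.

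The closest geometric result is the Blaschke–Kakutani theorem. Take a convex body in dimension at least three with the origin in its interior. If the normals along each central hyperplane section lie in a hyperplane, the body is a centered ellipsoid. This settles the qualitative form of our question when every boundary point is an arm. Gruber (1997) studies stability, and Ivanov et al. (2025) prove a local version. These results concern entire sections or shadow boundaries of the body. A finite arm set in general position meets a linear hyperplane in at most $d-1$ points, and Theorem 3 shows that the classical conclusion fails when only actual arms are tested.

Our argument is motivated by the theorem that $\mathbb R$ has no Borel subring of intermediate Hausdorff dimension (Edgar & Miller, 2003). Its main external inputs are the radial projection theorems of Orponen (2018) and Ren (2023). Projecting a set from its own points is also the method behind the continuum Beck theorem of Orponen et al. (2024).

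## 2 Problem Settings

### 2.1 Notations

Let $\mathbb B$ and $\mathbb S$ be the Euclidean unit ball and unit sphere of $\mathbb R^d$. Throughout, $d\ge 3$. For vectors $v_1,\dots,v_M$, put
$$\lambda(v_1,\dots,v_M)=\lambda_{\min}\Big(\frac1M\sum_{m=1}^M v_mv_m^\top\Big).$$
If every vector moves by at most $r$, then $\sqrt\lambda$ changes by at most $r$. The least singular value of the matrix with columns $v_1,\dots,v_d$ is $s(v_1,\dots,v_d)$, so $\lambda=s^2/d$ when $M=d$. Hausdorff dimension is written $\dim_H$.

### 2.2 Multi-Objective Linear Bandits

The arm set $\mathcal X\subset\mathbb B$ is compact and may be finite. The unknown objectives are $\theta_1^*,\dots,\theta_M^*\in\mathbb S$, with diversity index $\lambda_0=\lambda(\theta_1^*,\dots,\theta_M^*)$. In round $t$ the learner pulls $x(t)\in\mathcal X$. For every $m$ it observes $x(t)^\top\theta_m^*$ plus conditionally $\sigma^2$-sub-Gaussian noise. The Gram matrix is $V_t=\sum_{u\le t}x(u)x(u)^\top$.

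Write $h(\theta)=\max_{x\in\mathcal X}x^\top\theta$, and call any maximizer *optimal* for $\theta$. The function $h$ is convex. For almost every $\theta$, the optimal arm is unique and equals $\nabla h(\theta)$.

`MORR-Greedy` begins with $T_0$ predetermined rounds. In each later round it pulls an arm that is optimal for the least-squares estimate of $\theta^*_{m(t)}$, where $m(t)\equiv t \pmod M$.

#### 2.2.1 Regret metric

We use the round-robin regret
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\big[h(\theta^*_{m(t)})-x(t)^\top\theta^*_{m(t)}\big].$$
An arm's Pareto gap is at most its gap in any one objective, so $\mathcal R(T)$ bounds the Pareto regret.

#### 2.2.2 Exploration rate and regularity

**Definition 1 (Exploring arm set).** Let $c>0$, $k\ge1$ and $\ell\ge0$. The set $\mathcal X$ is *$(c,k,\ell)$-exploring* if
$$\lambda(x_1,\dots,x_M)\ge c\,\lambda(\theta_1,\dots,\theta_M)^k \tag{1}$$
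for every $M$, all $\theta_1,\dots,\theta_M\in\mathbb S$ with $\lambda(\theta_1,\dots,\theta_M)\ge\ell$, and all arms $x_m$ optimal for $\theta_m$.

A finite arm set needs $\ell>0$, because distinct objectives can share an optimal arm.

**Definition 2 (Regularity in all directions).** A set is *$\gamma$-regular in all directions* if it lies in $\mathbb B$ and, for each $\theta\in\mathbb S$, contains a point $x$ with $x^\top\theta\ge\gamma$.

The source paper imposes this inequality near the true objectives. Every unit vector belongs to an orthonormal family, so imposing it for all diverse families gives Definition 2.

## 3 Proposed Arm Sets

### 3.1 Multi-Scale Perturbation

Start from any finite set $\mathcal X_0$. Fix a small $r_1>0$, and let $r_{i+1}=r_i^2$ and $p=2d^2+5$. For $i=1,2,\dots$, do the following.

1. Take an $(r_i/8)$-net $\mathcal N_i$ of $\mathbb S$ with at most $r_i^{-d}$ points.
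2. Move each net point by a vector in $[-r_i^3,r_i^3]^d$, and call the result $\mathcal C_i$.
3. Form the Minkowski sum $\mathcal X_i=\mathcal X_{i-1}+r_i^p\,\mathcal C_i$.

Let $\mathcal X_\infty=\mathcal X_0+\sum_{i\ge1}r_i^p\,\mathcal C_i$, which is compact.

Objectives at distance at least $r_i$ select different points of $\mathcal C_i$. Suitable moves in step 2 make the resulting arms linearly independent, and later levels are too small to undo this.

### 3.2 Why a Fast Rate Rules Out Such Sets

The construction avoids unwanted linear dependences by making the arm set very thin. A fast rate prevents this.

Under (1) with $\ell=0$, the direction of an objective is a $1/k$-Hölder function of the direction of its optimal arm. The arm directions therefore have Hausdorff dimension at least $(d-1)/k$. If this exceeds $2$, we can quotient by $d-3$ suitable arms and obtain a set of positive area in a projective plane. On that set, the map from arms to objectives preserves collinearity, which forces it to be projective. We then lift this conclusion to $\mathbb R^d$ and integrate $\nabla h$.

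## 4 Analysis

We first record why Definition 1 captures free exploration. Part (a) follows the argument of the source paper.

**Proposition 1 (Meaning of the rate).**

*(a) Let $\mathcal X$ be $(c,k,\ell)$-exploring, and suppose $\lambda_0>0$ and $\lambda_0\ge4\ell$. Put*
$$\kappa=c(\lambda_0/4)^k,\qquad b^2=2\sigma^2\big(d\log(1+T)+2\log(MT)\big).$$
*Run `MORR-Greedy` with $\lambda_{\min}(V_{T_0})\ge\max(1,16b^2/\lambda_0)$. With probability at least $1-1/T$, we have $\lambda_{\min}(V_t)\ge\kappa(t-T_0-M)$ for all $T_0\le t\le T$. Moreover,*
$$\mathcal R(T)\le4b\sqrt{T/\kappa}+2(T_0+M+1).$$

*(b) Suppose each $\theta_m^*$ has a unique optimal arm $x_m^*$. For any algorithm with $\mathcal R(T)=o(T)$, the ratio $\lambda_{\min}(V_T)/T$ converges in probability to $\lambda(x_1^*,\dots,x_M^*)$.*

Thus no algorithm explores faster than the optimal arms do without paying linear round-robin regret.

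**Lemma 1 (Regularity gives degree one).** *Let $A$ be invertible, put $\chi=\|A\|\|A^{-1}\|$, and suppose $A\mathcal X$ is $\gamma$-regular in all directions. Then $\mathcal X$ is $\big((2\chi\|A\|)^{-2},\,1,\,8\chi^2(1-\gamma)\big)$-exploring.*

Appendix A proves both statements.

### 4.1 The Necessity of Regularity

Call $k$ *admissible* if $k=1$ or $1\le k<(d-1)/2$.

**Theorem 1 (Necessity of regularity).** *Let $k$ be admissible, $c>0$ and $\gamma\in(0,1)$. There is $\ell=\ell(d,k,c,\gamma)>0$ such that every $(c,k,\ell)$-exploring set $\mathcal X\subset\mathbb B$ has an invertible linear image that is $\gamma$-regular in all directions. It suffices to assume (1) for $M=d$ and for objectives with unique optimal arms.*

**Corollary 1 (No intermediate rates).** *Let $k$ be admissible. For a sequence of arm sets $\mathcal X^{(n)}\subset\mathbb B$, the following are equivalent.*

1. *There are $c>0$ and $\ell_n\to0$ such that $\mathcal X^{(n)}$ is $(c,k,\ell_n)$-exploring for all large $n$.*
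2. *Statement 1 holds with $1$ in place of $k$.*
3. *There are uniformly bounded invertible matrices $A_n$ and numbers $\gamma_n\to1$ such that $A_n\mathcal X^{(n)}$ is $\gamma_n$-regular in all directions for all large $n$.*

**Theorem 2 (Local rigidity).** *Let $k$ be admissible, and let $U\subset\mathbb S$ be nonempty, open and connected. Suppose (1) holds for every $d$ objectives in $U$ that have unique optimal arms. Then there are a symmetric invertible matrix $A$ and a fixed sign such that*
$$h(\theta)=\pm\sqrt{\theta^\top A\theta}\qquad\text{for all }\theta\in U.$$
*If $U=\mathbb S$, the convex hull of $\mathcal X$ is an ellipsoid centered at the origin.*

Appendix B contains the proofs.

**Discussion of Theorems 1 and 2.** Theorem 1 is a converse to the eigenvalue growth lemma of the source paper, for guarantees that hold uniformly over diverse objectives. If the hull stays close to a cube or a simplex, no number or placement of arms gives such a guarantee at arbitrarily small diversity levels. Theorem 2 shows that prior knowledge such as positivity of the objectives does not remove the obstruction.

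**Remark 1.** The restriction $d\ge3$ is needed. Take any origin-symmetric planar body with a $C^2$ boundary of positive curvature. The map from objective directions to optimal arm directions is bi-Lipschitz. In the plane, $\lambda$ is comparable to the mean squared sine of the pairwise angles, by the Cauchy–Binet formula. So the body is $(c,1,0)$-exploring for some $c>0$.

### 4.2 Free Exploration without Regularity

**Theorem 3 (Every shape, at degree $11d^2$).** *Let $\epsilon\in(0,1)$ and let $\mathcal X_0\subset(1-\epsilon)\mathbb B$ be finite and nonempty. The choices in Section 3.1 can be made so that the following hold for some $c=c(d,|\mathcal X_0|,\epsilon)>0$.*

1. *Every $\mathcal X_i$, including $\mathcal X_\infty$, is within Hausdorff distance $\epsilon$ of $\mathcal X_0$.*
2. *The set $\mathcal X_\infty$ is $(c,11d^2,0)$-exploring.*
3. *For every $\ell>0$, the finite set $\mathcal X_L$ is $(c,11d^2,\ell)$-exploring for all large $L$.*

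See Appendix C for the proof.

**Discussion of Theorem 3.** An initial phase can cycle through arms that are optimal for the coordinate vectors. Proposition 1 then gives `MORR-Greedy` regret $\widetilde{\mathcal O}(\sqrt T)$ on $\mathcal X_\infty$ for every spanning family of objectives.

Taking $\mathcal X_0$ to be the vertex set of a cross-polytope and $\epsilon$ small shows that Theorem 1 is false at $k=11d^2$. The critical degree at which regularity stops being necessary therefore lies between $(d-1)/2$ and $11d^2$.

## 5 Conclusion

Objective diversity alone yields exploration at a polynomial rate of low degree only on nearly ellipsoidal arm sets. At degree of order $d^2$, every shape can be approximated.

The results have three limitations. We do not locate the critical degree within the stated interval. The level $\ell$ in Theorem 1 comes from compactness and is not explicit. Finally, the necessity concerns the growth of the Gram matrix. It is not a regret lower bound, and algorithms that explore deliberately achieve $\widetilde{\mathcal O}(\sqrt T)$ regret on every arm set.

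## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

H. Ann and M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.

Anonymous. Mostly exploration-free algorithms for multi-objective linear bandits. Manuscript under double-blind review, n.d.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 2021.

W. Blaschke. *Kreis und Kugel*. Veit, 1916.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

G. A. Edgar and C. Miller. Borel subrings of the reals. *Proceedings of the AMS*, 131, 2003.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

P. M. Gruber. Stability of Blaschke's characterization of ellipsoids and Radon norms. *Discrete & Computational Geometry*, 17, 1997.

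B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

S. Ivanov, D. Mamaev, and A. Nordskova. Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem. *Journal of Functional Analysis*, 289:111063, 2025.

S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16, 1939.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

T. Orponen. A sharp exceptional set estimate for visibility. *Bulletin of the London Mathematical Society*, 50, 2018.

T. Orponen, P. Shmerkin, and H. Wang. Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. *Geometric and Functional Analysis*, 34, 2024.

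K. Ren. Discretized radial projections in $\mathbb R^d$. arXiv:2309.04097, 2023.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

A. Sankar, D. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

# Appendix

## A Exploration Rate and Regret

### A.1 Proof of Proposition 1

(a) Apply Lemma D.1 to each objective with failure probability $1/(MT)$. For $t\ge T_0$ we have $I+V_t\preceq2V_t$. So with probability at least $1-1/T$, the estimates computed after any round $t\in[T_0,T]$ satisfy
$$\|\hat\theta_m-\theta_m^*\|\le \frac{b}{\sqrt{\lambda_{\min}(V_t)}}\le\frac{\sqrt{\lambda_0}}4 .$$
Each normalized estimate is then within $\sqrt{\lambda_0}/2$ of its objective. The $M$ normalized estimates used in a block of $M$ consecutive greedy rounds therefore have index at least $\lambda_0/4\ge\ell$. By (1), the block adds at least $\kappa MI$ to the Gram matrix. This proves the growth bound.

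A greedy round costs at most $2\|\hat\theta_m-\theta_m^*\|$. After $j\ge1$ complete blocks, this is at most $2b/\sqrt{\kappa Mj}$. Summing over blocks gives $4b\sqrt{T/\kappa}$. The initial phase, the first block and the failure event contribute at most $2T_0$, $2M$ and $2$.

(b) Fix $\epsilon>0$. By compactness and uniqueness, the gaps of arms at distance at least $\epsilon$ from $x_m^*$ are bounded away from zero. So the expected number of rounds with $\|x(t)-x^*_{m(t)}\|\ge\epsilon$ is $o(T)$. Hence $V_T/T\to\frac1M\sum_m x_m^*x_m^{*\top}$ in probability. ∎

### A.2 Proof of Lemma 1

Let $\lambda=\lambda(\theta_1,\dots,\theta_M)\ge8\chi^2(1-\gamma)$ and $\phi_m=A^{-\top}\theta_m/\|A^{-\top}\theta_m\|$. Then $\lambda(\phi_1,\dots,\phi_M)\ge\lambda/\chi^2$. The point $Ax_m$ is optimal for $\phi_m$ in $A\mathcal X$, so
$$\|Ax_m-\phi_m\|^2\le2(1-\gamma)\le\frac{\lambda}{4\chi^2}.$$
Thus $\lambda(Ax_1,\dots,Ax_M)\ge\lambda/(4\chi^2)$. Undoing $A$ loses at most a factor $\|A\|^2$. ∎

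## B Analysis of Fast Exploration

The results of Section 4.1 follow from one statement.

**Proposition B.1.** *Let $k$ be admissible, and let $U\subset\mathbb S$ be nonempty, open and connected. Let $G\subset\mathbb S\times\mathcal X$ be a compact set of pairs $(\theta,x)$, with $x$ optimal for $\theta$, in which every $\theta\in U$ occurs. Suppose that, for some $c_0>0$, any $d$ pairs in $G$ satisfy*
$$s(x_1,\dots,x_d)\ge c_0\,s(\theta_1,\dots,\theta_d)^k. \tag{2}$$
*Then the conclusions of Theorem 2 hold.*

We work under these hypotheses in Sections B.1–B.5. Constants $C$ may depend on $d,k,c_0,U$ and on objects already fixed.

### B.1 The map from arms to objectives

Any independent family of objectives can be completed to a basis using vectors of $U$. So (2) implies the following.

**(I)** *If the objectives of some pairs in $G$ are linearly independent, so are their arms.*

In particular the arms in $G$ are nonzero. By compactness, their norms are bounded away from zero.

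Write $[x]$ for the line through $x$, and measure the distance between two lines by the sine of their angle. Fix a basis contained in $U$. By compactness of the Grassmannian, an orthonormal basis of any $2$-plane can be completed by $d-2$ of these vectors with determinant at least $1/C$ in absolute value.

Take two pairs $(\theta,x),(\theta',x')\in G$ with $[\theta]\ne[\theta']$, and complete $\theta,\theta'$ in this way. The objective matrix has least singular value at least $\operatorname{dist}([\theta],[\theta'])/C$. The arm matrix has least singular value at most $\operatorname{dist}([x],[x'])$. By (2),
$$\operatorname{dist}([\theta],[\theta'])\le C\operatorname{dist}([x],[x'])^{1/k}. \tag{3}$$
So $g([x])=[\theta]$ defines a Hölder map on the compact set $D=\{[x]:(\theta,x)\in G\}$.

Let $\mu$ be the law of $[\nabla h(\theta)]$ for $\theta$ uniform on $U$. It is supported on $D$. For every ball $B_r$ of radius $r$ and every unit vector $v$,
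$$\mu(B_r)\le Cr^{(d-1)/k},\qquad \mu\{y:|v^\top g(y)|\le r\}\le Cr, \tag{4}$$
where $g(y)$ is represented by a unit vector. The first bound follows from (3). The second bounds the measure of a slab on the sphere.

By (I), arms lying in a hyperplane have objectives lying in a hyperplane. Hence $\mu$ gives no mass to projective hyperplanes.

**Quotients.** Take $j\le d-3$ pairs in $G$ with independent objectives. Let $W$ be the span of the objectives and $Z$ the span of the arms. If $(\theta,x)\in G$ and $\theta\notin W$, then $x\notin Z$ by (I). For such pairs put
$$g_Z([x+Z])=[\theta+W].$$
Applying (I) to $j+2$ pairs shows that $g_Z$ is well defined. Applying it to $j+3$ pairs shows that $g_Z$ sends collinear triples to collinear triples. Its graph is $\sigma$-compact, so it is Borel.

We write $\pi_Z$ for the quotient map, both on vectors and on lines not contained in $Z$. It is locally Lipschitz. We write $g^{-1}(W)$ for the set of points of $D$ whose image lies in $W$.

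### B.2 A subset of dimension just above two

**Lemma B.1.** *If $k<(d-1)/2$, there is a compact $Y\subset D$ with $2<\dim_HY\le3$ such that*
$$\dim_H\big(Y\cap g^{-1}(W)\big)<2\quad\text{for every proper subspace }W\subset\mathbb R^d.$$

*Proof.* Put $n=d-1$ and $\epsilon=1/(3kn)$. Work in a unit cube of positive $\mu$-measure in an affine chart. The boundaries of its dyadic subcubes are $\mu$-null. Let $Q_j(y)$ be the dyadic cube of side $2^{-j}$ containing $y$.

The lower local dimension $\liminf_j\big(-j^{-1}\log_2\mu(Q_j(y))\big)$ exceeds $2$ by (4). As for any finite measure on $\mathbb R^n$, it is at most $n$ almost everywhere. By a countable decomposition and inner regularity, there are $\alpha\in(2,n]$ and a compact set $F\subset D$ of positive measure, avoiding all dyadic boundaries, such that every $y\in F$ satisfies
$$\mu(Q_j(y))\le C2^{-j\alpha}\ \text{ for all }j,\qquad \mu(Q_j(y))\ge2^{-j(\alpha+\epsilon)}\ \text{ for infinitely many }j. \tag{5}$$
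The mass distribution principle gives $\dim_HF\ge\alpha$.

Choose $a$ with $2<a<\min(\alpha,2+\epsilon)$, and put $\beta=\alpha-a$. Retain each dyadic cube of positive level independently with probability $2^{-\beta}$. A cube *survives* if it and all its ancestors of positive level are retained. Let $Y$ be the compact set of $y\in F$ such that every $Q_j(y)$ survives. By Lemma D.2, $\dim_HY>2$ with positive probability. We show that the two upper bounds hold almost surely.

Call a level-$j$ cube *heavy* if it meets $F$ and has measure at least $2^{-j(\alpha+\epsilon)}$. Every point of $Y$ lies in infinitely many surviving heavy cubes. The expected number of these at level $j$ is at most $2^{j(a+\epsilon)}$. Hence $\dim_HY\le a+\epsilon\le3$ almost surely.

For a unit vector $v$, let $\mathcal Q_j(v)$ be the set of heavy level-$j$ cubes containing some $y\in D$ with $|v^\top g(y)|\le2^{-j}$. By (3), all points of $D$ in these cubes satisfy $|v^\top g|\le C2^{-j/k}$. So (4) gives
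$$|\mathcal Q_j(v)|\le C2^{j(\alpha+\epsilon-1/k)}.$$
By (5), a cube $R$ of level $i\le j$ contains at most $C2^{j(\alpha+\epsilon)-i\alpha}$ heavy cubes of level $j$. Combining the two counts,
$$2^{-\beta(j-i)}\,\#\{Q\in\mathcal Q_j(v):Q\subset R\}\le C2^{j(a+\epsilon)}\min\big(2^{-ia},\,2^{i\beta-j/k}\big).$$
The minimum is largest at $i=j/(k\alpha)$, where it equals $2^{-ja/(k\alpha)}\le2^{-6j\epsilon}$. So the left side is at most $b_j:=C2^{j(2-4\epsilon)}$.

Let $N_j(v)$ count the surviving cubes of $\mathcal Q_j(v)$. Condition on the survival of $q-1$ given level-$j$ cubes. Any level-$j$ cube then survives with probability $2^{-\beta(j-i)}$, where $i$ is the level of its deepest ancestor shared with one of them. Here a cube counts as its own ancestor, and $i=0$ when $q=1$. There are at most $q(j+1)$ possible shared ancestors. By induction on $q$,
$$\mathbb E\,N_j(v)^q\le\big(q(j+1)b_j\big)^q.$$
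Markov's inequality gives
$$\mathbb P\big(N_j(v)>2^{j(2-2\epsilon)}\big)\le\big(Cq(j+1)2^{-2j\epsilon}\big)^q.$$
Fix an integer $q\ge d/\epsilon$, and take a union bound over a $2^{-j}$-net of $\mathbb S$ with at most $C2^{jn}$ points. The resulting probabilities are summable in $j$. So almost surely, for all large $j$, every net vector has $N_j(v)\le2^{j(2-2\epsilon)}$.

Now let $W\subset v^\perp$, and let $v_j$ be a level-$j$ net vector nearest to $v$. Each point of $Y\cap g^{-1}(W)$ lies in a surviving cube of $\mathcal Q_j(v_j)$ for infinitely many $j$. Therefore this set has dimension at most $2-2\epsilon$, simultaneously for all $W$. ∎

### B.3 Projecting to a plane

**Lemma B.2.** *If $k<(d-1)/2$, there is a quotient by $d-3$ pairs with the following property. The domain of $g_Z$ contains a Borel set $E$ of positive area such that $E\cap g_Z^{-1}(L)$ has zero area for every projective line $L$.*

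*Proof.* Take $Y$ from Lemma B.1. We choose the pairs one at a time. Let $W_j,Z_j$ be the spans after $j$ choices, and put
$$Y_j=\pi_{Z_j}\big(Y\setminus g^{-1}(W_j)\big).$$
This is a $\sigma$-compact set of dimension at most $3$ in a projective space of dimension $n_j=d-1-j$. Assume inductively that $\dim_HY_j>2$, which holds for $j=0$.

By (I) and Lemma B.1, every projective hyperplane meets $Y_j$ in a set of dimension less than $2$. We may therefore delete a hyperplane at infinity and regard $Y_j$ as a subset of $\mathbb R^{n_j}$. It has the same dimension as before and lies in no affine hyperplane.

- If $n_j\ge4$, apply Lemma D.3 with both sets equal to $Y_j$ and $m=3$. It gives $z\in Y_j$ from which the radial projection of $Y_j$ has dimension greater than $2$.
- If $n_j=3$, the exceptional set in Lemma D.4 has dimension at most $4-\dim_HY_j<2$. So there is $z\in Y_j$ from which the radial projection has positive area.

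The point $z$ comes from a pair in $G$ whose objective is outside $W_j$. Make this the next pair. After identifying antipodal directions, radial projection from $z$ is the next quotient map. Removing the image of $Y\cap g^{-1}(W_{j+1})$ deletes a set of dimension less than $2$. So $\dim_HY_{j+1}>2$ in the first case, and $Y_{j+1}$ has positive area in the second.

Take $E=Y_{d-3}$. A line $L$ corresponds to a hyperplane $W'\supset W_{d-3}$. The set $E\cap g_Z^{-1}(L)$ lies in the image of $Y\cap g^{-1}(W')$, which has dimension less than $2$. ∎

### B.4 Collinearity on a set of positive area

The next lemma is a version of the fundamental theorem of projective geometry. Its majority step is the device familiar from linearity testing (Blum et al., 1993).

**Lemma B.3.** *Let $f$ map a subset of the real projective plane into the real projective plane, sending collinear triples to collinear triples. Suppose $f$ is Borel on a Borel set $E$ of positive area, and $E\cap f^{-1}(L)$ is null for every line $L$. Then $f$ is the restriction of an invertible projective map.*

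*Proof.* Choose three points of $E$ with noncollinear images. The points themselves are then noncollinear. Make both triples the coordinate points, and discard from $E$ the null set that lies on, or maps to, a coordinate line.

In affine coordinates write $f(x,y)=(f_1,f_2)$. Collinearity with the three coordinate points shows that, on $E$, the value $f_1$ depends only on $x$, the value $f_2$ only on $y$, and $f_2/f_1$ only on $y/x$.

After changing signs and applying Lusin's theorem, we may assume that $E$ is a compact subset of the open positive quadrant on which $f$ is continuous. Use coordinates $u=\log x$ and $v=\log y$. Put $F_1(u)=\log|f_1|$ and $F_2(v)=\log|f_2|$, extended by zero to bounded Borel functions on $\mathbb R$. Whenever $(u,v)$ and $(u+t,v+t)$ both lie in $E$,
$$F_1(u+t)-F_1(u)=F_2(v+t)-F_2(v). \tag{6}$$

Translate a density point of $E$ to the origin. With $\epsilon=1/200$, choose $\rho>0$ so that $E$ misses at most a fraction $\epsilon$ of $[-2\rho,2\rho]^2$. Let $u,v$ be independent and uniform on $[-\rho,\rho]$. For each $|t|\le\rho$, equation (6) holds with probability at least $1-8\epsilon$. Its two sides are independent. So there is a number $a(t)$ that each side equals with probability at least $1-8\epsilon$.

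Let $|t|,|t'|\le\rho/2$. With probability at least $1-24\epsilon-1/4>0$, the increments of $F_1$ from $u$ to $u+t$, from $u+t$ to $u+t+t'$, and from $u$ to $u+t+t'$ all take their majority values. Hence $a(t+t')=a(t)+a(t')$. Continuity of translation in $L^1$ gives $a(t)\to0$ as $t\to0$. So $a(t)=\nu t$ for $|t|\le\rho/2$ and some constant $\nu$.

Let $J=[-\rho/4,\rho/4]$. By Fubini's theorem, $F_1(u)-\nu u$ is constant outside a fraction $64\epsilon$ of $J$. The same holds for $F_2(v)-\nu v$. Also, $E$ misses at most a fraction $64\epsilon$ of $J^2$. Since $192\epsilon<1$, after fixing signs we find a set $E'\subset E$ of positive area on which
$$f(x,y)=(b_1x^\nu,\,b_2y^\nu),\qquad b_1b_2\ne0.$$
The hypothesis on preimages excludes $\nu=0$.

Some line $y=x+q$ with $q\ne0$ meets $E'$ in positive length. By collinearity and analyticity, the functions $1$, $x^\nu$ and $(x+q)^\nu$ are linearly dependent on an interval. Differentiating shows that $x^{\nu-1}$ and $(x+q)^{\nu-1}$ are proportional, so $\nu=1$. Thus $f$ agrees on $E'$ with an invertible projective map $B$.

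Finally, let $z$ be any point in the domain of $f$. At least two lines through $z$ meet $E'$ in positive length. The point $f(z)$ lies on the images of both under $B$, so $f(z)=Bz$. ∎

### B.5 Proof of Proposition B.1

**Step 1: almost every planar quotient is projective.** Draw $d-3$ objectives independently and uniformly from $U$, and let $Z'$ be the span of their optimal arms. We claim that the image of $\mu$ under $\pi_{Z'}$ is almost surely absolutely continuous.

If $d=3$, then $k=1$ and the claim follows from (4). Otherwise $k<(d-1)/2$. Lemmas B.2 and B.3 then give one quotient $(Z,W)$ for which $g_Z$ is induced by an invertible linear map $B$.

Put $\Phi(\theta)=\|\theta\|\nabla h(\theta)$ on the open cone over $U$. Almost everywhere,
$$B\pi_Z\Phi(\theta)=b(\theta)\,\pi_W\theta,$$
where $b$ is nonzero and homogeneous of degree zero. By Lemma D.5(a), $\Phi$ is differentiable almost everywhere relative to its domain, and hence so is $b$. The derivative of the right side is
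$$v\mapsto b\,\pi_Wv+(\nabla b^\top v)\,\pi_W\theta .$$
It sends $\theta$ to $b\,\pi_W\theta$, and it is onto modulo $\pi_W\theta$. So it is onto the three-dimensional space $\mathbb R^d/W$. Therefore $D\Phi$ has rank at least $3$ almost everywhere.

Since $\mu$ gives no mass to hyperplanes, any fixed subspace of dimension at least $3$ almost surely spans $\mathbb R^d$ together with $Z'$. By Fubini's theorem, for almost every $Z'$ the derivative of $\pi_{Z'}\Phi$ is onto almost everywhere. Lemma D.5(b) proves the claim.

For such a $Z'$, let $E$ be the part of the domain of $g_{Z'}$ where the projected measure has positive density. The preimage of a line has zero projected measure, because the uniform law on $U$ gives no mass to hyperplanes. It therefore meets $E$ in zero area. By Lemma B.3, $g_{Z'}$ is projective.

**Step 2: assembling the quotients.** By Step 1, we can choose $d$ pairs in $G$ with independent objectives such that every $d-3$ of them give a projective quotient. Use their objectives and their arms as bases of the two spaces.

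Each of these quotient maps fixes its three coordinate points, so it is diagonal. Let $(\theta,x)\in G$ with all coordinates of $\theta$ nonzero. A triple of indices containing $1$ and $i$ gives
$$x^{(i)}/x^{(1)}=b_i\,\theta^{(i)}/\theta^{(1)},$$
with constants $b_i\ne0$. Returning to the original coordinates, there is an invertible $A$ such that $\nabla h(\theta)$ is parallel to $A\theta$ almost everywhere on the cone over $U$.

**Step 3: integration.** Put $q(\theta)=\theta^\top A\theta$. Euler's identity $h=\theta^\top\nabla h$ gives
$$q\,\nabla h=h\,A\theta\quad\text{almost everywhere.}$$
If $q$ vanished identically, then $h$ would vanish on the cone, contradicting the lower bound on the norms of the arms.

Where $q\ne0$, the Lipschitz function $h$ has the continuous gradient $hA\theta/q$, so it is smooth there. It is nonzero there by the same lower bound. The one-form $\omega=(A\theta)^\top \mathrm d\theta$ thus equals $q\,\mathrm d\log|h|$, and so $\omega\wedge \mathrm d\omega=0$.

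The two-form $\mathrm d\omega$ is constant, and $A\theta$ ranges over an open set. Hence $\xi\wedge \mathrm d\omega=0$ for every covector $\xi$. Since $d\ge3$, this forces $\mathrm d\omega=0$, which means that $A$ is symmetric.

It follows that $h$ is a nonzero constant times $\sqrt{|q|}$ on each component of $\{q\ne0\}$ in the cone. Suppose $q$ had a zero in the cone. Near it, $\{q=0\}$ is a smooth hypersurface, because $A\theta\neq0$. On either side $\|\nabla h\|$ is a nonzero multiple of $\|A\theta\|/\sqrt{|q|}$, which is unbounded. This contradicts $\mathcal X\subset\mathbb B$.

So $q$ has no zero on the connected cone. Rescaling $A$ gives $h(\theta)=\pm\sqrt{\theta^\top A\theta}$. If $U=\mathbb S$, then $A$ is positive definite, and the sign is positive because $h(\theta)+h(-\theta)\ge0$. This is the support function of a centered ellipsoid. ∎

### B.6 Proofs of Theorems 1 and 2 and Corollary 1

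For $M=d$, inequality (1) is (2) with $c_0=\sqrt{c\,d^{1-k}}$.

*Proof of Theorem 2.* Let $G$ be the closure of the set of pairs in which $\theta\in U$ and $x$ is its unique optimal arm. Such objectives are dense in $U$, and (2) passes to limits. Apply Proposition B.1. ∎

*Proof of Theorem 1.* Suppose the statement fails. Then there are counterexamples $\mathcal X^{(n)}$ with $\ell_n\to0$. Let $G_n$ be the closure of the set of pairs $(\theta,x)$ in which $x$ is the unique optimal arm for $\theta\in\mathbb S$ in $\mathcal X^{(n)}$.

Pass to a subsequence along which $\mathcal X^{(n)}\to\mathcal X$ and $G_n\to G$ in the Hausdorff metric. Every $\theta\in\mathbb S$ occurs in $G$, and each pair in $G$ consists of an objective and an optimal arm of $\mathcal X$.

Take $d$ pairs in $G$ with independent objectives. They are limits of pairs for $\mathcal X^{(n)}$ with unique optimal arms, whose diversity index eventually exceeds $\ell_n$. So they satisfy (2). For dependent objectives, (2) is trivial.

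By Proposition B.1, there is an invertible $A$ with $\operatorname{conv}(A\mathcal X)=\mathbb B$. Uniform convergence of support functions gives $\epsilon_n\to0$ such that
$$(1-\epsilon_n)\mathbb B\subset\operatorname{conv}(A\mathcal X^{(n)})\subset(1+\epsilon_n)\mathbb B .$$
For large $n$, the set $(1+\epsilon_n)^{-1}A\mathcal X^{(n)}$ is $\gamma$-regular in all directions. This is a contradiction. ∎

*Proof of Corollary 1.* Statement 2 implies statement 1 because $\lambda\le1$.

Under statement 1, Theorem 1 supplies matrices $A_n$ and numbers $\gamma_n\to1$. For large $n$, optimal arms for an orthonormal family form a matrix with least singular value at least $c_0$. The matrix $A_n$ maps its columns into $\mathbb B$, so $\|A_n\|\le\sqrt d/c_0$. This gives statement 3.

Under statement 3, we have $\gamma_n\mathbb B\subset\operatorname{conv}(A_n\mathcal X^{(n)})\subset A_n\mathbb B$, so $\|A_n^{-1}\|\le1/\gamma_n$. Lemma 1 gives statement 2. ∎

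## C Analysis of the Perturbed Arm Sets

*Proof of Theorem 3.* Take $r_1$ small in terms of $d$, $|\mathcal X_0|$ and $\epsilon$. The required nets then exist, and the points of $\mathcal C_i$ have norm at most $2$. The total displacement of an arm is at most $\sum_i2r_i^p\le4r_1^p\le\epsilon$. This proves statement 1.

**Step 1: choosing the moves.** We claim that $\mathcal C_i$ can be chosen so that
$$s(z_1+r_i^py_1,\dots,z_d+r_i^py_d)\ge r_i^{2p-1} \tag{7}$$
for all $z_1,\dots,z_d\in\mathcal X_{i-1}$, with repetitions allowed, and all $y_1,\dots,y_d\in\mathcal C_i$ coming from distinct net points.

Choose the moves independently and uniformly. We use the column-distance argument of smoothed analysis (see Sankar et al., 2006). If a $d\times d$ matrix has least singular value below $\eta$, some column is within $\sqrt d\,\eta$ of the span of the others.

Conditionally on the other columns, each column in (7) is uniform on a cube of half-width $r_i^{p+3}$. A unit normal to their span has a coordinate of size at least $1/\sqrt d$. So the column is within $\sqrt d\,\eta$ of the span with probability at most $d\eta/r_i^{p+3}$. With $\eta=r_i^{2p-1}$, a fixed tuple violates (7) with probability at most
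$$d^2r_i^{p-4}=d^2r_i^{2d^2+1}.$$

Since $\prod_{j\le i}r_j=r_i^2/r_1$, the number of tuples is at most
$$\Big(|\mathcal X_0|\prod_{j\le i}r_j^{-d}\Big)^d=\big(|\mathcal X_0|\,r_1^d\,r_i^{-2d}\big)^d\le r_i^{-2d^2}.$$
The total failure probability is at most $d^2r_i<1$, so a valid choice exists.

**Step 2: families of $d$ objectives.** Let $s=s(\theta_1,\dots,\theta_d)\in(0,1]$, and let $i$ be the least index with $r_i\le s$. Consider optimal arms $x_1,\dots,x_d$ in $\mathcal X_L$, where $i\le L\le\infty$. Every summand of an optimal point of a Minkowski sum is optimal in its own set.

Let the level-$i$ summand of $x_m$ come from the net point $u_m$. Comparing it with a net point nearest to $\theta_m$ gives
$$\theta_m^\top u_m\ge1-r_i^2/128-2\sqrt d\,r_i^3 .$$
Hence $\|\theta_m-u_m\|<r_i/2$. The objectives are pairwise at distance at least $s\ge r_i$, so the $u_m$ are distinct. Thus (7) applies to the partial sums through level $i$.

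The later levels change each column by at most $4r_i^{2p}$. Therefore
$$s(x_1,\dots,x_d)\ge r_i^{2p-1}-4\sqrt d\,r_i^{2p}\ge r_i^{2p}.$$
Either $i=1$ or $r_i=r_{i-1}^2>s^2$. In both cases,
$$s(x_1,\dots,x_d)\ge r_1^{2p}s^{4p}. \tag{8}$$

**Step 3: arbitrary families.** Let $\theta_1,\dots,\theta_M$ have index $\lambda>0$. After removing at most $\lambda M/2$ of them, the rest still satisfy $\sum\theta\theta^\top\succeq(\lambda M/2)I$. So for each unit $v$, some remaining objective has $(\theta^\top v)^2\ge\lambda/2$.

Choose $d$ remaining objectives with the largest absolute determinant. By Cramer's rule, every remaining objective is a combination of these with coefficients in $[-1,1]$. By Cauchy–Schwarz, the chosen tuple has $s^2\ge\lambda/(2d)$.

Repeating this gives at least $\lambda M/(2d)$ disjoint tuples. Applying (8) to each,
$$\lambda(x_1,\dots,x_M)\ge r_1^{4p}\Big(\frac{\lambda}{2d}\Big)^{4p+1}.$$
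For $d\ge3$ we have $4p+1=8d^2+21\le11d^2$. This proves statement 2. The same bound holds in $\mathcal X_L$ for all $\lambda\ge\ell$ once $r_L^2\le\ell/(2d)$, which proves statement 3. ∎

## D Technical Lemmas

For $z\in\mathbb R^n$, the radial projection from $z$ is $P_z(y)=(y-z)/\|y-z\|$.

**Lemma D.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let the vectors $x(t)$ be predictable and the noises $\eta_t$ conditionally $\sigma^2$-sub-Gaussian. Put $S_t=\sum_{u\le t}\eta_ux(u)$. With probability at least $1-\delta$, for all $t$,*
$$S_t^\top(I+V_t)^{-1}S_t\le\sigma^2\big(\log\det(I+V_t)+2\log(1/\delta)\big).$$

**Lemma D.2 (Hawkes's theorem; Mörters & Peres, 2010, Theorem 9.5).** *Let $\Gamma\subset[0,1]^n$ be the limit set of dyadic fractal percolation with retention probability $2^{-\beta}$. Let $F\subset[0,1]^n$ be closed with $\dim_HF>\beta$. For every $\delta>0$, with positive probability, $\dim_H(F\cap\Gamma)\ge\dim_HF-\beta-\delta$.*

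**Lemma D.3 (Ren, 2023, Theorem 1.1).** *Let $1\le m\le n-1$ be an integer, and let $E,F\subset\mathbb R^n$ be Borel sets of Hausdorff dimension at most $m$. If $E$ lies in no affine $m$-plane, then*
$$\sup_{z\in E}\dim_HP_z(F\setminus\{z\})\ge\min(\dim_HE,\dim_HF).$$

**Lemma D.4 (Orponen, 2018).** *Let $F\subset\mathbb R^n$ be Borel with $\dim_HF>n-1$. Then $P_z(F\setminus\{z\})$ has positive $(n-1)$-dimensional measure for every $z$ outside a set of Hausdorff dimension at most $2(n-1)-\dim_HF$.*

**Lemma D.5 (Standard differentiation facts).**

*(a) The gradient of a finite convex function on $\mathbb R^d$ is differentiable, relative to its domain, almost everywhere.*

*(b) Let $\Psi$ be a measurable map into $\mathbb R^3$, defined almost everywhere on an open subset of $\mathbb R^d$. Suppose that almost everywhere it is differentiable relative to its domain, with surjective derivative. Then preimages of null sets under $\Psi$ are null.*

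Part (a) is Alexandrov's theorem (Rockafellar & Wets, 1998, Theorem 13.51). For part (b), split the domain, up to a null set, into countably many pieces on which $\Psi$ is Lipschitz, and apply the coarea formula on each piece (Federer, 1969, 3.1.8 and 3.2.11).
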